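# Probability Distributions Sampled by Transformers Without Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive transformer reads each symbol it has generated before generating the next. We ask what this feedback contributes, by giving the transformer independent noise as input and having it write the whole text in one forward pass. For rightmost-hard attention, removing the feedback increases expressivity. Autoregressors express only counter-free deterministic automata, but one-pass samplers express exactly the normalized weighted automata, including nondeterministic ones and ones with counters. On infinite texts, we characterize what can be sampled from i.i.d. noise. If the noise distribution may vary with position, then for each N a single transformer samples every N-state hidden Markov model exactly, homogeneous or not. With leftmost-hard or fixed-precision softmax attention, by contrast, there is a bigram model of infinite text that cannot be sampled in one pass.

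## 1 Introduction

Yang et al. (2025b) compare two uses of a transformer, as a *classifier* and as an *autoregressor*. For unique-hard attention transformers (UHATs), the same limit applies to both: they express what counter-free deterministic finite automata (cfDFAs) express. Thus no UHAT autoregressor has PARITY as its support, and some counter-free nondeterministic automata are also out of reach. In a footnote, they mention models whose outputs are not fed back as inputs, and leave them unexplored.

A transformer that does not read its own output needs something else to read. We give it independent random symbols and call the result a *sampler*. Our question is: **which distributions does a transformer lose when autoregression is replaced by one pass over noise?**

One might expect it to lose many. An autoregressor can run any finite Markov chain by reading the last state it wrote. The obvious one-pass simulation draws a random transition function at each position and composes these functions. That requires multiplying permutations, which a UHAT cannot do.

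We show that a different way of drawing the randomness avoids permutations altogether. On finite strings, a UHAT loses nothing and gains every normalized weighted automaton (Corollary 3). On infinite texts with i.i.d. noise, the only requirement is that the hidden state can always reach a self-loop (Theorem 2). With position-dependent noise, that requirement disappears too, and one transformer serves for all sources with N states (Theorem 1). Its size does not depend on the transition probabilities, the mixing time, or the length of the text. All of these simulations are exact.

| Rightmost UHAT used as | Expresses exactly |
|---|---|
| autoregressor | cfDFA autoregressors (Yang et al., 2025b) |
| sampler, i.i.d. noise, finite strings | all normalized weighted NFAs (Corollary 3) |
| sampler, i.i.d. noise, infinite texts | hidden Markov models that can always reach a self-loop (Theorem 2) |
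| sampler, independent noise | all finite-state sources, homogeneous or not (Theorem 1) |

The other transformer variants considered by Yang et al. (2025b) do need feedback (Proposition 5).

Sections 2–4 give definitions, and Section 5 states the results with proof sketches. Full proofs are in the appendices.

## 2 Preliminaries

All alphabets are finite. A **text** over Σ is a random infinite sequence $Y_1Y_2\cdots$ of symbols, and we identify texts that have the same law. A distribution over finite strings w is treated as the text $w\,\mathrm{EOS}\,\mathrm{EOS}\cdots$.

A DFA is **counter-free** if there is a k such that $\delta^*(q,w^k)=\delta^*(q,w^{k+1})$ for all q and w. Equivalently, no map $q\mapsto\delta^*(q,w)$ has a cycle of length two or more.

We write $\mathbb I\{\phi\}$ for the indicator of φ and ⊕ for addition modulo 2.

## 3 Transformer Language Models

### 3.1 Unique Hard Attention Transformers

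Unless stated otherwise, a **UHAT** has rightmost-hard attention, strict future masking, and no position embeddings. We write $\mathcal T(w)_t$ for its state at position t, which depends only on $w_{\le t}$. We need one fact about UHATs.

**Fact** (Yang et al., 2024; 2025b). *A function from nonempty strings to a finite set is a function of the last state of some UHAT if and only if it is a function of the last state of some cfDFA.*

### 3.2 Autoregressors and Samplers

An **autoregressor** maps the state reached on $Y_{<t}$ to a distribution, from which $Y_t$ is drawn. We allow autoregressors that never emit EOS.

**Definition.** A **sampler** is a pair $(\mathcal T,o)$, where $\mathcal T$ is a transformer over a noise alphabet Γ and o maps its states to Σ. Given independent random symbols $\xi_1,\xi_2,\ldots\in\Gamma$, it **generates** the text
$$Y_t=o(\mathcal T(\xi)_t).$$

We speak of **independent noise** in general, and of **i.i.d. noise** when all $\xi_t$ have the same law. Independent noise amounts to quantizing i.i.d. uniform numbers with thresholds that depend on the position. In either case, all dependence between output symbols is created by the transformer.

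## 4 Other Formalisms

### 4.1 Finite-State Sources

An **N-state source** is a text $Y_t=o(X_t)$, where $X_1,X_2,\ldots$ is a Markov chain on N states with transition matrices $P_2,P_3,\ldots$. It is **homogeneous** if all $P_t$ equal one matrix P. It is **looping** if, in addition, every state can reach a state s with $P(s,s)>0$.

Every normalized NFA with nonnegative real weights is a looping source. To see this, trim the NFA, and let $Z(q)\in(0,\infty)$ be the total weight of all strings read from q. Multiply each transition from q to q′ by $Z(q')/Z(q)$, and divide the accepting weight of q by $Z(q)$. The weights are now probabilities, and the weighted language is unchanged. They define a chain on (symbol, state) pairs with an absorbing EOS state, which every state can reach.

### 4.2 Temporal Logic with Counting

Formulas of TL[#] are built from symbol tests, Boolean connectives, and comparisons $\sum_k c_k\,\#[\phi_k]\ge c$ with integer coefficients. At position t, the term $\#[\phi]$ counts the positions $i\le t$ that satisfy φ. A **TL[#] sampler** outputs at each position a fixed function of finitely many formulas evaluated on the noise.

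This logic captures softmax transformers with fixed precision outside attention (Yang et al., 2025a). It contains TL[P], which captures leftmost UHATs (Jerad et al., 2025) and fully fixed-precision softmax transformers (Li and Cotterell, 2025).

## 5 Expressivity Results

### 5.1 Independent Noise

**Theorem 1.** *For every N and Σ, there is one UHAT sampler that generates every N-state source over Σ from suitable independent noise. Conversely, every text that a UHAT sampler generates from independent noise is a finite-state source.*

*Proof.* The converse holds because the states of a DFA reading independent symbols form a Markov chain. The first statement is proved in Appendix B, by induction on N. There are three steps.

First, a martingale argument cuts time into intervals. Within an interval, there are two distinguished states at each time, and the probabilities of traveling from the first to the second have bounded sum. Across an interval, the chain forgets its starting state with probability bounded away from zero. Both bounds depend only on N.

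Second, a trajectory within an interval splits into phases, each of which avoids one distinguished state and can be sampled by induction. Cycling through the phases could create a counter. We prevent this by letting the noise announce each new cycle, and by ignoring all announcements after the first wrong one. The resulting bias can be canceled exactly.

Third, we join the intervals. After a random relabeling, the only information that travels far is one bit, which is kept or overwritten but never negated. ∎

### 5.2 Identically Distributed Noise

With i.i.d. noise, neither the transformer nor its input carries a clock.

**Theorem 2.** *A text is generated by some UHAT sampler from i.i.d. noise if and only if it is a looping source.*

*Proof.* The states of a cfDFA reading i.i.d. noise form a homogeneous chain. Let γ be a noise symbol of positive probability. From any state, reading $\gamma^k$ for large k leads to a state that γ fixes. So the chain is looping.

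For the other direction, see Appendix C. The sampler extracts a clock from the noise. The clock occasionally fails, and then the sampler steers the chain toward a self-loop. Failures are rare enough to be absorbed into the probability that the chain would have gone that way by itself. ∎

For finite strings, EOS supplies the self-loop.

**Corollary 3.** *The distributions over finite strings generated by UHAT samplers from i.i.d. noise are exactly those of normalized weighted NFAs. They strictly include those of UHAT autoregressors.*

*Proof.* Normalized NFAs are looping sources by Section 4.1. Conversely, a homogeneous source of finite strings is a weighted NFA whose accepting weights are the probabilities of emitting EOS next.

UHAT autoregressors are weighted cfDFAs, and none has support PARITY (Yang et al., 2025b). But a two-state weighted DFA defines the distribution proportional to $4^{-|w|}$ on PARITY. ∎

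On infinite texts, we can say exactly which autoregressors need their feedback.

**Corollary 4.** *The text of every UHAT autoregressor is generated by a UHAT sampler from independent noise. It can be generated from i.i.d. noise if and only if the following holds: every prefix of positive probability extends to a string x for which there is a symbol a such that all prefixes $xa^k$ have positive probability.*

*Proof.* Replace the UHAT by a cfDFA. The (symbol, state) pairs that occur with positive probability form a homogeneous chain, so Theorem 1 applies. If the condition holds, then by counter-freeness $xa^k$ leads, for large k, to a pair with a self-loop, and Theorem 2 applies. Conversely, every looping source satisfies the condition. ∎

The condition holds whenever the output function is a softmax. It fails for the bigram model on three symbols that picks uniformly among the two symbols different from the last one.

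### 5.3 Other Transformer Variants

The **sticky text** over $\{-1,+1\}$ starts with a uniform symbol and then repeats the previous symbol with probability 3/4. An autoregressor generates it with no attention at all, and a UHAT sampler generates it by Theorem 2.

**Proposition 5.** *No TL[#] sampler generates the sticky text from independent noise.*

*Proof.* See Appendix D. A counter that receives random increments is seldom near its threshold, so recent noise seldom affects the output. ∎

Consequently, Theorems 1 and 2 both fail for leftmost UHATs and for the fixed-precision softmax transformers of Section 4.2.

## 6 Related Work

Draxler et al. (2025) train transformers to turn auxiliary noise into several tokens per pass. They show that future tokens are a deterministic function of the noise, which gives expressivity up to model capacity. Our results concern what one fixed transformer can do at all lengths.

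Liu et al. (2023) simulate automata on a *given* input. They use logarithmic depth in general, and show that constant depth is impossible for nonsolvable automata unless TC⁰ = NC¹. A sampler escapes this barrier because it may choose how the noise encodes the trajectory.

That sampling can be easier than computing goes back to Babai (1987) and Boppana and Lagarias (1987). Differences of adjacent fair bits give a random string together with its parity, and this idea inspired the relabeling in Lemma 9. Jiang et al. (2025) sample parity with diffusion language models. A later study of such models (arXiv:2612.19053) gives parallel samplers from fair bits for regular languages and for trajectories of a fixed Markov chain, the latter exact when trajectory probabilities are dyadic. Dang and Ermon (2026) sample from automata in logarithmic depth.

A parallel algorithm or circuit does not by itself give a UHAT sampler. A circuit may change with the length and be wired to absolute positions, whereas a UHAT without position embeddings is one causal, counter-free automaton.

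Maler (1995) extends the Krohn–Rhodes cascade decomposition to probabilistic transition systems. Theorem 1 says that, for sources, no group components are needed. Yano and Yasutomi (2011) realize every mixing chain by i.i.d. random maps of which *some* composition is constant, as coupling from the past requires (Propp and Wilson, 1996). Counter-freeness constrains *every* composition, and the example after Corollary 4 shows that mixing does not suffice for it.

We borrow several tools. Splitting off a regeneration is classical (Athreya and Ney, 1978). Counting martingale crossings in inhomogeneous chains follows Sonin (2008). Markers and periodic-point obstructions are familiar from symbolic dynamics (Boyle, 1983), and our markers use the color reduction of Cole and Vishkin (1986).

## 7 Discussion

Counter-freeness and determinism limit the next-symbol probabilities that a UHAT can compute. They do not limit which weighted automata it can sample.

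Our samplers are large, and their depth grows with N. The noise laws in Theorem 1 may depend on the entire sequence of transition matrices, and for infinite texts we obtain them by compactness. The samplers also generate from scratch: continuing a prompt from its exact conditional distribution can require computing PARITY.

We leave open whether the depth in Theorem 1 can be made independent of N, and whether the size can be made polynomial in N using vector-valued noise.

## A Counter-Free Machines

### A.1 Constructions

A **machine** is a finite set H with a set $\mathcal M$ of maps $H\to H$, such that no composition of these maps has a cycle of length two or more.

**Lemma 6.** *The following operations produce machines from machines.*

*(a) **Adding resets:** add all constant maps.*

*(b) **Cascade:** on $H\times H'$, take all maps $(h,h')\mapsto(F(h),F'_h(h'))$ with $F\in\mathcal M$ and each $F'_h\in\mathcal M'$.*

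*(c) **Ordered sum:** on $H_1\sqcup\dots\sqcup H_k$, take all maps for which there are $F_i\in\mathcal M_i$ such that each $h\in H_i$ goes either to $F_i(h)$ or into some $H_j$ with $j>i$.*

*Proof.* (a) A composition that involves a constant map is constant.

(b) A cycle projects to a fixed point h of the first coordinate. On $\{h\}\times H'$, the composition acts as a composition from $\mathcal M'$.

(c) A cycle, together with all its intermediate states, lies in one $H_i$. It is therefore a cycle of a composition from $\mathcal M_i$. ∎

A **register** is a machine whose maps are the identity and the constants. A shift register is a cascade of registers. A saturating counter, which can be incremented, kept or reset, is also a machine.

A **run** consists of an initial state $h_0$ and **letters** $(F_1,O_1),(F_2,O_2),\ldots$, all mutually independent, with $F_t\in\mathcal M$ and $O_t:H\to\Sigma$. Its states are $h_t=F_t(h_{t-1})$ and its outputs are $O_t(h_{t-1})$. When we say that a machine makes a fresh random choice at some position, we mean that the letter at that position includes an independent outcome for each of the finitely many cases that could arise.

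Cascading with a register that stores the last output makes the output a fixed function $o(h_t)$. To obtain a cfDFA, attach an independent copy of $h_0$ to every letter, and add a start state that uses this copy and is never reentered. By the Fact, **each machine gives one UHAT sampler that generates the outputs of all its runs**. If the letters are i.i.d., so is the noise.

Call a family of laws of finite sequences over a fixed alphabet **samplable** if one machine has a run for each member.

**Lemma 7.** *Fix k. If a family is samplable, so are the families of:*

*(a) images of its members under position-dependent maps into a fixed alphabet;*

*(b) k-tuples of independent members of equal length;*

*(c) mixtures of k members of equal length;*

*(d) concatenations of at most k members, with deterministic cut points, in which each member is chosen as a function of the preceding symbol.*

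*Proof.* For (a), change $O_t$. For (b), use a product of k copies of the machine. For (c), use a disjoint union of k copies, and let $h_0$ choose one. For (d), use an ordered sum with a copy for each piece number and preceding symbol, ordered by piece number. At the last position of a piece, jump to a fresh initial state of the appropriate next copy. ∎

### A.2 Restarting

Let U(N) be the following statement: the family of finite-length Markov chains on N states, with strictly positive initial law and transition matrices, is samplable.

**Lemma 8.** *Assume U(N), and let $|Q|=N$. There are a machine $(H,\mathcal M)$ and a map $o:H\to Q$ with the following property. For any stochastic matrices $P_2,P_3,\ldots$, there are laws $\mu_t$ on $\mathcal M$ and laws $\rho_{s,q}$ on $o^{-1}(q)$ such that, for every $s\ge1$ and $q\in Q$: if $h_s\sim\rho_{s,q}$ and $F_t\sim\mu_t$ for $t>s$ are independent, then $(o(h_t))_{t\ge s}$ is the chain started in q at time s.*

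*Proof.* Take the machine from U(N), in the form with output $o(h_t)$. For a positive finite chain X, take a run for X. Let $\mu_t$ be the law of $F_t$, and let $\rho_{s,q}$ be the law of $h_s$ given $X_s=q$. Later letters are independent of $h_s$, so the property holds up to the length of X.

For general matrices, apply this to the chain of length m with uniform initial law and matrix entries $(1-1/m)P_t(q,q')+1/(mN)$. The resulting laws lie in fixed compact simplices, so they all converge along a diagonal subsequence of m. The probability of a given finite output is a polynomial in finitely many of their coordinates. Hence the limits have the property. ∎

### A.3 Selection

The next lemma joins blocks of a trajectory that were sampled without knowing their starting states.

**Lemma 9.** *Let $|Q|=N$ and $\varepsilon=1/(2N)$. Consider input sequences divided into blocks, with the first position of each block flagged. Each position t carries maps $U_t,V_t:Q\to Q$, and $U_t$ is constant whenever position $t+1$ starts a block.*

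*There is a machine that reads such an input together with its own i.i.d. noise and behaves as follows. Initialized with $x_0\in Q$, it outputs, at each position t of block b,*
$$V_t(x_{b-1})\ \text{ if }E_b=1,\qquad U_t(x_{b-1})\ \text{ if }E_b=0.$$
*Here $x_b$ is the last output of block b, and the $E_b$ are i.i.d. Bernoulli(ε), independent of the input.*

*Proof.* At the start of block b, draw $q_b\in Q$ and $g_b\in\{0,1\}$ uniformly. At its last position t, let $z_b$ be the value of $U_t$ and let $r_b=V_t(q_b)$. Put $z_0=r_0=x_0$ and $g_0=E_0=0$. Define
$$E_b=1\iff q_b=x_{b-1}\ \text{ and }\ g_b=g_{b-1}\oplus\mathbb I\{q_b=z_{b-1}\}.\tag{1}$$
Given the input and all earlier draws, exactly one of the 2N values of $(q_b,g_b)$ satisfies (1). So the $E_b$ have the stated law. Moreover, $x_b=r_b$ if $E_b=1$, and $x_b=z_b$ otherwise.

We implement this with a cascade of four registers. The first holds the latest $(U_t,V_t)$, and the second holds the latest $(q_b,g_b)$. At the start of block b, their old contents and the new letter determine $E_b$ as a function of $E_{b-1}$. There are two cases.

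- If this function is constant, they determine $E_b\oplus g_b$.
- Otherwise, the second equation in (1) holds, and $q_b$ equals exactly one of $z_{b-1}$ and $r_{b-1}$. Then $E_b=E_{b-1}\oplus\mathbb I\{q_b=z_{b-1}\}$, and so $E_b\oplus g_b=E_{b-1}\oplus g_{b-1}$.

Thus $E_b\oplus g_b$ is always overwritten or kept, and a third register can hold it. The fourth register is overwritten with $x_{b-1}$ at the start of block b, using the old contents of the first three. The registers and the letter determine the output. ∎

## B Proof of Theorem 1

We prove U(N) by induction on N. This suffices: add resets to the machine of Lemma 8, let the first letter reset it to a draw from $\sum_q\Pr(X_1=q)\rho_{1,q}$, and include the source's output map in $O_t$.

U(1) is trivial. For the rest of this appendix, let $|Q|=N\ge2$ and assume U(N−1).

### B.1 Chains with Few Departures

Consider a chain $X_1,\dots,X_n$ on Q, and states $u_t\ne v_t$ for $1\le t\le n$. Say that the chain *visits u* at time t if $X_t=u_t$, and likewise for v. Let $a_t$ be the probability that the chain started in $u_t$ at time t goes on to visit v, by time n and before it visits u again.

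Let $\mathcal D_B$ be the family of chains, not necessarily positive, for which $\sum_{t<n}a_t\le B$ for some choice of the $u_t$ and $v_t$.

**Lemma 10.** *For every B, the family $\mathcal D_B$ is samplable.*

*Proof.* Greedily cut time into at most $2B+1$ intervals, so that in each interval the $a_t$ at all positions except the last sum to at most 1/2. Shortening the horizon does not increase $a_t$. By Lemma 7(d), we may therefore assume $B=1/2$. By Lemma 7(a), we may rename states so that $u_t=u$ and $v_t=v$ for all t.

**Phases.** Label each time t of a trajectory as follows.

- It is *inbound* if the last visit to $\{u,v\}$ at or before t is to v, or does not exist.
- It is *outbound* if $X_t\notin\{u,v\}$, the last visit is to u, and the next is to v.
- It is *calm* otherwise. In particular, it is calm if $X_t=u$.

Let $\varphi_t(q)$ be the probability, from q at time t, that the first visit to $\{u,v\}$ in $[t,n]$ exists and is to v. By the Markov property, the labeled trajectory is itself a Markov chain. Its step from q at time t to q′ obeys these rules.

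- *Outbound:* draw q′ proportionally to $P_{t+1}(q,q')\varphi_{t+1}(q')$, and become inbound if $q'=v$.
- *Inbound:* draw q′ from $P_{t+1}(q,\cdot)$, and become calm if $q'=u$.
- *Calm:* draw q′ proportionally to $P_{t+1}(q,q')(1-\varphi_{t+1}(q'))$, and stay calm.
- *Departure:* if $q=u$, then with probability $a_t$ replace the calm step by an outbound step. The new label is outbound, or inbound if $q'=v$.

Call the first three kinds of step *ordinary*.

Each phase is a chain on N−1 states, with undefined rows filled in arbitrarily. The outbound phase avoids u and the calm phase avoids v. For the inbound phase, redirect transitions into u so that they go to v. After a step from q to v, a fresh coin of bias $P_{t+1}(q,u)/(P_{t+1}(q,u)+P_{t+1}(q,v))$ decides whether the step was really to u.

Take the machine of Lemma 8 for each phase. Let $\mathcal A$ be their ordered sum, in the order outbound, inbound, calm. On entering a phase in state q at time s, it jumps to a fresh draw from that phase's $\rho_{s,q}$. Then $\mathcal A$ performs ordinary steps.

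All switching decisions, here and below, use only visible states in Q and independent coins. So, given the labeled trajectory and these decisions, the state of $\mathcal A$ is distributed as in a run from its last restart, conditioned on that run's outputs. Its next ordinary step therefore has the correct law.

**Departures.** Take the ordered sum of a *live* copy of $\mathcal A$, with resets added, followed by a *frozen* copy. To *freeze* is to move to the corresponding state of the frozen copy. The first letter resets the live copy so as to produce the correct labeled state at time 1.

Put $w_t=1-\sum_{s<t}a_s\ge1/2$. For the step from t to $t+1$, the letter contains an *alarm* with probability $a_t/w_t$. The machine acts as follows.

| Situation | Step | Probability of being live afterward |
|---|---|---|
| frozen | ordinary | 0 |
| live, $X_t\ne u$, no alarm | ordinary | 1 |
| live, $X_t\ne u$, alarm | ordinary | 0 |
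| live, $X_t=u$, no alarm | ordinary | $1-a_t$ |
| live, $X_t=u$, alarm | departure | $w_{t+1}$ |

A departure draws q′ afresh and restarts the appropriate phase in q′. So an alarm sends all states that remain live to one state, and a letter without an alarm acts on those that remain live by a map of $\mathcal A$. Both are maps of the ordered sum.

We claim that, given the labeled trajectory up to time t, the machine is live with probability $w_t$. This is true for $t=1$. Assume it for t.

If $X_t\ne u$, the step is ordinary whether or not the machine is live. It is live afterward with probability $w_t(1-a_t/w_t)=w_{t+1}$.

If $X_t=u$, a departure has probability $w_t\cdot a_t/w_t=a_t$, as required. Given a departure, the machine is live with probability $w_{t+1}$. Given no departure, it is live with probability
$$\frac{w_t(1-a_t/w_t)(1-a_t)}{1-a_t}=w_{t+1}.$$

In each case, the new labeled state is independent of liveness given the kind of step. This proves the claim, and shows that the labeled trajectory has the correct law. ∎

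### B.2 Cutting an Arbitrary Chain

Let $X_1,\dots,X_n$ be a positive chain on Q, and let $\pi_t$ be the law of $X_t$. Add a time 0 and a matrix $P_1$ whose rows all equal $\pi_1$. Put $c=1/(2N^2)$.

**Lemma 11.** *There are times $0=T_0<\dots<T_m=n$ and states $z_1,\dots,z_m$ such that, for all j and q, the law of the path on $(T_{j-1},T_j]$ from q at time $T_{j-1}$ is*
$$\tfrac c2\,\alpha_{j,q}+(1-\tfrac c2)\,\beta_{j,q},$$
*where $\alpha_{j,q},\beta_{j,q}\in\mathcal D_{4N^6}$ and paths drawn from $\alpha_{j,q}$ end in $z_j$.*

*Proof.* We work backward from n. Given a right endpoint $T\ge1$, choose z with $\pi_T(z)\ge1/N$, and set
$$\eta_t(q)=\Pr(X_T=z\mid X_t=q).$$
Let the left endpoint S be the largest $t<T$ with $\min_q\eta_t(q)\ge c$. It exists because $\eta_0\equiv\pi_T(z)$.

For $S<t\le T$, choose $v_t$ with $\eta_t(v_t)<c$. Since $\sum_q\pi_t(q)\eta_t(q)\ge1/N$, we can also choose $u_t$ with $\pi_t(u_t)\eta_t(u_t)\ge2c$. Then both factors are at least 2c, and in particular $u_t\ne v_t$.

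Define $a_t$ with horizon T. Each passage from u to v is a downcrossing of $[c,2c]$ by the $[0,1]$-valued martingale $\eta_t(X_t)$. By Doob's inequality, the expected number of downcrossings is at most $1/c$. Hence
$$2c\sum_{S<t<T}a_t\le\sum_{S<t<T}\pi_t(u_t)\,a_t\le\frac1c.\tag{2}$$

Now take any $\psi:Q\to[0,1]$ with $\psi(z)\ge1/2$. Reweight the path law from q at time S by $\psi(X_T)$, and normalize. The result is a Markov chain with matrices $P_t(x,y)G_t(y)/G_{t-1}(x)$, where $G_t(x)=\mathbb E[\psi(X_T)\mid X_t=x]$. Its departure probabilities are at most
$$\frac{a_t}{G_t(u_t)}\le\frac{a_t}{\psi(z)\,\eta_t(u_t)}\le\frac{a_t}{c}.$$
By (2), they sum to at most $1/(2c^3)=4N^6$.

For α, let ψ be the indicator of z. For β, let $\psi(z)=1-c/(2\eta_S(q))\ge1/2$, and let $\psi=1$ elsewhere. These two laws give the stated mixture. ∎

### B.3 Joining the Intervals

Let $\varepsilon=1/(2N)$, and fix R with $(1-c/2)^R\le\varepsilon$. Group the intervals of Lemma 11 into blocks of R. The last block may be shorter.

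Given a block and $\kappa\in\{0,1\}^R$, define a random **flow** as follows. On the i-th interval, draw one path from each q, independently, using α if $\kappa_i=1$ and β otherwise. Start a particle in every state at the beginning of the block, and let the particles follow these paths. The flow at time t is the map from starting states to current states.

Flows form a samplable family by Lemma 10 and Lemma 7(a, b, d), because the last map of one interval tells which path each particle takes in the next. If $\kappa\ne0$, all particles merge, so the last map of the block is constant.

Let λ be the law of R independent Bernoulli(c/2) bits. If $\kappa\sim\lambda$, each particle follows the original chain. Since $\lambda(0)\le\varepsilon$, we can write
$$\lambda=(1-\varepsilon)\lambda'+\varepsilon\lambda'',$$
where λ′ is λ conditioned on $\kappa\ne0$ and λ″ is another probability law. Let U and V be independent flows with $\kappa\sim\lambda'$ and $\kappa\sim\lambda''$, respectively. In the last block, use independent Bernoulli(c/2) bits for both.

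By Lemma 7(b, c), one machine depending only on N generates every such pair $(U,V)$. With resets added, it generates them for successive blocks independently: at the last position of a block, it resets to a fresh initial state for the next. Its output also flags the first position of each block.

Cascade this machine with that of Lemma 9, with any $x_0$. Given all earlier output, the output in block b is the path of the particle from $x_{b-1}$ in a flow with $\kappa\sim(1-\varepsilon)\lambda'+\varepsilon\lambda''=\lambda$. So the output is the chain X, and U(N) holds. ∎

## C Proof of Theorem 2

It remains to generate every looping chain with i.i.d. letters.

### C.1 Markers

Fix $L\ge1$. Call a string over $[M]$ *proper* if symbols at distinct positions at most L apart are different.

**Lemma 12.** *For large M, there are $W\ge L$, with $W=o(\log M)$, and a set $\mathcal W\subseteq[M]^W$ with the following property. In a proper string, mark each position $t\ge W$ whose last W symbols form a member of $\mathcal W$. Then marked positions are more than L apart, and any $2L+1$ consecutive positions from W onward include a marked one.*

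*Proof.* Extend the string to a proper bi-infinite one, and regard its symbols as colors. Recolor each t with a list that gives, for $j=1,\dots,L$, the first bit index at which the colors of t and $t-j$ differ, together with the bit of t's color at that index.

The new coloring is proper: if the j-th entries for t and $t-j$ have the same index, then their bits differ. This step reduces m colors to at most $(2\lceil\log_2m\rceil)^L$. Two such steps leave $m'=O((\log\log M)^L)$ colors.

Go through the colors in order, selecting each position unless a position within distance L is already selected. Selected positions are more than L apart, and every position is within L of one. Whether t is selected depends only on the original symbols within distance $D=L(m'+2)$. Mark t if $t-D$ is selected, and take $W=2D+1$. ∎

### C.2 Irreducible Chains

**Lemma 13.** *Let P be irreducible on N states, with $P(s,s)>0$ for some s. There are a machine and an i.i.d. law for its letters such that, for each $x_0$, some law of $h_0$ makes the output $X_1,X_2,\ldots$ the chain started from $X_0=x_0$.*

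*Proof.* Let $f(s)=s$, and for $q\ne s$ let $f(q)$ be the next state on a shortest path to s. Then $f^N$ is constant, and $p=\min_qP(q,f(q))>0$.

Let π be the stationary law and $\varepsilon=1/(2N)$. The chain is aperiodic, so we can choose L with $P^n(q,\cdot)\ge(1-\varepsilon/2)\pi$ for all q and all $n\ge L$. Take W from Lemma 12 and put $K=W+2L+1$. Since $K=o(\log M)$, we can choose M so large that
$$\frac LM\le\frac{\varepsilon}{2K}\Big(\frac p2\Big)^K.\tag{3}$$

**Segments.** Let $\zeta_1,\zeta_2,\ldots$ be i.i.d. uniform on $[M]$.

- Position t is a *bad cut* if $\zeta_t$ equals one of the preceding L symbols.
- Position $t\ge W$ is a *good cut* if the last W positions contain no bad cut and their symbols form a member of $\mathcal W$.

Position 0 is also a cut. The cuts divide time into *segments*, each with the type of the cut that ends it. By Lemma 12, every segment has length at most K, and every good segment has length at least L.

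Given ζ up to a cut, the law of the next segment depends only on the *context* ω, meaning the last $W+L$ symbols, padded with blanks if necessary. Fix ω. Given that the segment reaches its n-th position, let $b_n\le L/M$ be the probability that this position is a bad cut. Given also that it is not, let $g_n$ be the probability that it is a good cut.

**A stopping rule.** Run the chain from a state q. Call it *steered* as long as all its steps follow f. Let $y_n$ be the probability that it is steered through step n, given that it has not stopped before step n. After step n, do the following.

1. If the chain is steered, make a bad stop with probability $b_n/y_n$.
2. If no bad stop was made, make a good stop with probability $g_n$.

We have $y_1\ge p$ and $y_{n+1}\ge p(y_n-b_n)$. By (3) and induction, $y_n\ge(p/2)^n$ for every step $n\le K$ that can be reached. Thus $b_n/y_n\le\varepsilon/(2K)$, and the rule is well defined.

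The time and type of the stop have the same law as the length and type of the next segment, whatever q is. Given a bad stop, the path follows f.

Let $\Lambda_{\omega,n,q}$ be the law of the path given a good stop at n. Relative to the law of n steps of the chain, its density is proportional to
$$\prod_{k\le n}\Big(1-\mathbb I\{\text{steered through }k\}\,\frac{b_k}{y_k}\Big)\in[1-\varepsilon/2,\,1].$$
So the density is at least $1-\varepsilon/2$. Since $n\ge L$, the law of the last state is at least $(1-\varepsilon/2)^2\pi\ge(1-\varepsilon)\pi$.

Consider the following *reference process*. Draw ζ. On bad segments follow f, and on good segments draw the path from the appropriate Λ.

The reference process is the original chain. To see this, run the original chain, apply the stopping rule repeatedly, and after each stop draw that segment of ζ conditionally on its context, length and type. This does not alter the chain. In both descriptions, given everything up to a cut, the next length and type have the same law. Given these too, the symbols and the path are independent, with the same laws in both descriptions. So the two descriptions agree.

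**Flows.** For each $(\omega,n)$, define a flow U by drawing $z\sim\pi$ and then, for each q, a path from $\Lambda_{\omega,n,q}$ conditioned to end in z. The last map of U is constant.

By the bound on the last state, $\Lambda_{\omega,n,q}$ dominates $1-\varepsilon$ times the law of U's path from q. Define a flow V by drawing each path from the normalized remainder. Then $\Lambda_{\omega,n,q}$ is the mixture of the two path laws with weights $1-\varepsilon$ and ε.

**The machine.** The initial state supplies $\zeta_1,\dots,\zeta_K$, and letter t supplies $\zeta_{t+K}$. A shift register holds the latest $W+L+K$ of these symbols. At the start of a segment, it therefore determines the segment's context, length and type.

Each letter also contains an independent pair $(U,V)$ for each $(\omega,n)$. At the start of a good segment, a register stores the appropriate pair. A counter, reset at each cut and saturating at K, gives the position within the segment.

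Let a block consist of a maximal, possibly empty, run of bad segments and the following good segment. A second counter, reset at each block and saturating at N, holds the number j of positions of the block so far that lie in bad segments.

Cascade all of this with the machine of Lemma 9. On bad segments, feed it $f^j$ as both maps. On good segments, feed it $U_t\circ f^j$ and $V_t\circ f^j$. The letters are i.i.d., and conditionally on ζ the output is the reference process. ∎

### C.3 Transient States

Take any looping chain. Add a transient start state for time 0, whose row is the law of $X_1$, and let N be the resulting number of states. Every recurrent class contains a self-loop. Let $\mathcal R$ be the disjoint union of the machines that Lemma 13 gives for these classes.

Put $\theta=1/(2NL)$ and $\chi=(1-1/(2L))^{L-1}\ge1/2$. The probability of still being in a transient state after L steps decays exponentially in L. Choose $L\ge2$ so that it is at most χθ from every state. For each transient q, we can then write the law of the next L steps as
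$$\chi\theta\,\lambda_q+(1-\chi\theta)\,\lambda'_q,$$
where paths drawn from $\lambda'_q$ end in a recurrent state.

Each letter contains the following independent components:

- a path from each $\lambda_q$ and each $\lambda'_q$;
- a letter of $\mathcal R$, and an initial state of $\mathcal R$ for each recurrent state;
- a *tag*, which equals each state with probability θ and is blank otherwise.

The machine works in rounds of L positions. A round is *clean* if all tags after its first position are blank, which has probability χ. Suppose a round starts from a transient state q. If the previous round was clean and the current tag is q, the machine stores the path from $\lambda_q$. Otherwise it stores the path from $\lambda'_q$. For the first round, cleanliness is a coin of bias χ in $h_0$.

The machine outputs the stored path during the round. If the path ends in a recurrent state, the machine then jumps to the corresponding initial state of $\mathcal R$.

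The choice of $\lambda_q$ has probability χθ, independently of the output so far. So the output has the correct law.

It remains to check that this is a machine. Its states outside $\mathcal R$ are triples (stored path, position in round, clean so far). Let $H_1$ consist of the clean triples whose path ends in a transient state. From any other triple, every sequence of 2L letters leads into $\mathcal R$, which is never left. So a cycle of a nonempty string of letters either lies in $\mathcal R$, and has length one, or stays in $H_1$ throughout.

A blank tag advances the position, and leaves $H_1$ at the start of a round. So a string with a cycle in $H_1$ contains a letter with some tag q. That letter sends all states that it keeps in $H_1$ to one state, namely its own $\lambda_q$ path at position 1. Hence the cycle has length one. ∎

## D Proof of Proposition 5

Fix independent noise ξ. Consider sequences $\phi_t$ of functions of $\xi_{\le t}$, with values in a fixed finite set. Call such a sequence **forgetful** if, for every $j\ge1$, the probability that resampling $\xi_{t-j}$ changes $\phi_t$ tends to 0 in Cesàro mean.

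Cut time into windows $(r,r+\ell]$ of a fixed length ℓ. For t in such a window, let $\hat\phi_t$ be the most likely value of $\phi_t$ given $\xi_{\le r}$ and $\xi_t$, with ties broken in a fixed order. The probability that $\phi_t\ne\hat\phi_t$ is at most the probability that resampling $\xi_{r+1},\dots,\xi_{t-1}$ changes $\phi_t$. Resampling them one at a time gives:

(∗) If φ is forgetful, then the probability that $\phi\ne\hat\phi$ somewhere in a window tends to 0 in Cesàro mean over windows.

**Every formula is forgetful.** We use induction on formulas. Symbol tests and Boolean connectives are immediate. A comparison has the form $C_t\ge0$, where $C_t=\sum_{i\le t}D_i-c$, the sequence D is integer-valued and forgetful, and $|D_i|\le B$ for some $B\ge1$.

Fix j and ℓ. By (∗), we may replace D by $\hat D$ within each window, for both the original and the resampled noise, at a cost that vanishes in Cesàro mean. Condition on $\xi_{\le r}$, so that the $\hat D_i$ are independent. Let $v_i$ be the probability that resampling $\xi_i$ changes $\hat D_i$.

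If s and $s+j$ lie in the window, resampling $\xi_s$ can change the comparison at $s+j$ only if two independent events occur: $\hat D_s$ changes, and $|C_{s-1}|\le(j+1)B$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent integer variables $Z_i$ satisfy
$$\max_x\Pr\Big(\sum_iZ_i=x\Big)=O\Big(\Big(1+\sum_i\big(1-\max_x\Pr(Z_i=x)\big)\Big)^{-1/2}\Big).$$
Here $1-\max_x\Pr(\hat D_i=x)\ge v_i/2$. So the probabilities of a change sum, over the window, to at most
$$j+O(jB)\sum_s\frac{v_s}{\sqrt{1+\sum_{r<i<s}v_i}}=O(jB\sqrt\ell).$$
Their Cesàro upper limit is thus $O(jB/\sqrt\ell)$ for every ℓ, and so is zero.

**The output is not sticky.** The output Y of a TL[#] sampler is forgetful. Within a window, it depends on $\xi_{\le r}$ only through the values $C_r$ of the finitely many comparisons, each clipped to $[-B\ell-1,B\ell+1]$. So the law of $\hat Y$ on the window is a mixture of $\ell^{O(1)}$ product laws.

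For each of these product laws, with mean vector m, let $A_m$ be the event
$$\sum_{t=r+2}^{r+\ell}(y_t-m_t)\,y_{t-1}\le\ell/4.$$
Under that law, the sum is a martingale with bounded increments. By Azuma's inequality, $A_m$ has probability $1-e^{-\Omega(\ell)}$.

Under the sticky law, the products $y_ty_{t-1}$ are i.i.d. with mean 1/2. The sum $\sum_tm_ty_{t-1}$ has mean zero, and its Doob martingale has bounded increments because $\mathbb E[y_{t+k}\mid y_{\le t}]=2^{-k}y_t$. So $A_m$ has probability $e^{-\Omega(\ell)}$, uniformly in m.

For large ℓ, the union of the $A_m$ therefore has probability above 3/4 for $\hat Y$ and below 1/4 for the sticky text, in every window. If Y were sticky, this would contradict (∗). ∎
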